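# The Multiplicative Rank of the Box Governs the Size of Convex Hull Formulations for Mixed-Integer Multilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which variable bounds the convex hull of a mixed-integer multilinear function (MIMF), a single product of $n$ continuous and some binary variables, has a compact formulation. The answer is arithmetic. Suppose that the bounds are positive and that the ratios of upper to lower bounds are $L$-bit rationals generating a multiplicative group of rank $D$. Then the hull has a linear formulation with $(nL)^{O(D)}$ inequalities, plus two per binary variable. Every linear or semidefinite formulation has size at least $2^{D/L^{O(1)}}$. Both bounds hold for every such box. For random real bounds, we prove that with high probability every semidefinite formulation has size $2^{\Omega(n)}$. The extreme-point formulation is therefore optimal for typical boxes, up to the constant in the exponent.

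## 1 Introduction

Global solvers for mixed-integer nonlinear programs relax a model term by term, and products of variables are among the most common terms. The tightest relaxation of a product is the convex hull of its graph. Nagarajan, Sundar, Hijazi and Bent [1] sought formulations of this hull that are more compact than a list of its extreme points. They removed the exponential dependence on the number of binary factors, but the dependence on the number of continuous factors remained exponential.

In this article we determine, box by box, when that dependence can be removed as well. We first fix the setting.

**Notation** Vectors are set in boldface, $[m]=\{1,\dots,m\}$, and $\log$ is the natural logarithm. For a vector $\boldsymbol\alpha$ and an index set $A$, we write $\alpha(A)=\sum_{i\in A}\alpha_i$. The cone of real positive semidefinite (PSD) matrices of order $r$ is $\mathbb S^r_+$, and $\|\cdot\|$ is the Frobenius norm.

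Let $n=|\mathcal I|\geqslant1$ and $\ell_i<u_i$ for all $i\in\mathcal I$. An MIMF and its graph are
$$\varphi(\boldsymbol x,\boldsymbol z)=\prod_{i\in\mathcal I}x_i\prod_{j\in\mathcal J}z_j,\qquad X=\{(\boldsymbol x,\boldsymbol z,\widehat\varphi)\in[\boldsymbol\ell,\boldsymbol u]\times\{0,1\}^{\mathcal J}\times\mathbb R:\ \widehat\varphi=\varphi(\boldsymbol x,\boldsymbol z)\}.$$

For a polytope $P$, let $\operatorname{xc}(P)$ be the least number of inequalities in a linear formulation of $P$ with auxiliary variables. For a convex set $R$, let $\operatorname{sxc}(R)$ be the least $r$ such that $R$ is an affine image of an affine section of $\mathbb S^r_+$. For polytopes, $\operatorname{sxc}\leqslant\operatorname{xc}$.

A convex set $R\supseteq\operatorname{conv}(X)$ is an *$\varepsilon$-relaxation* if for every $(\boldsymbol x,\boldsymbol z,\widehat\varphi)\in R$ there is $(\boldsymbol x,\boldsymbol z,\varphi')\in\operatorname{conv}(X)$ with $|\widehat\varphi-\varphi'|\leqslant\varepsilon|\varphi'|$. The only $0$-relaxation is $\operatorname{conv}(X)$.

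**McCormick Relaxations and Special Boxes:** Applied recursively, the inequalities of McCormick [2] give the hull of a continuous product when $\boldsymbol\ell=\boldsymbol 0$ or $\boldsymbol\ell=-\boldsymbol u$; see [4]. A formulation of size $O(n^2)$ exists when all variables have the same bounds [5]. An explicit description is also known for nonnegative boxes with at most one positive lower bound [6].

**$\boldsymbol\lambda$-Formulation:** For every box, $\operatorname{conv}(X)$ is the convex hull of the points of $X$ at which $\boldsymbol x$ is a corner of the box [3]. The formulation $\mathfrak F^\lambda$ of [1] uses one multiplier per corner and a disjunction for the binary factors. Its size is $2^n+O(n+|\mathcal J|)$.

**Lower Bounds on Formulation Size:** Superpolynomial semidefinite lower bounds for explicit polytopes began with [8], and exponential bounds were recently obtained in [9, 10, 11]. Knapsack and subset-sum polytopes can have large extension complexity when their weights encode a hard combinatorial instance [11, 12, 13].

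A subset-sum polytope with positive weights $a_i$ is isomorphic to a face of the hull over $\prod_i[1,e^{a_i}]$. Such reductions therefore produce specially constructed hard boxes. They do not decide whether a *given* box is hard, and for generic bounds these faces are single points. Counting arguments such as [14] do not help either, since a box has only $2n$ parameters.

**Rank of a Box:** Let $\mathcal I^+=\{i:\ell_iu_i>0\}$. The *ratio* of $i\in\mathcal I^+$ is $\rho_i=\max\{u_i/\ell_i,\ \ell_i/u_i\}>1$. When all ratios are rational, we define two parameters.

- $L\geqslant2$ is an integer such that every ratio is a quotient of positive integers that are at most $2^L$.
- The *rank* $D$ is the largest number of multiplicatively independent ratios. Equivalently, it is the dimension of the span of their prime exponent vectors.

A box is *sign-definite* if $\ell_iu_i\geqslant0$ for all $i$. This includes all nonnegative boxes. Our main result, Theorem 4.1, states that every sign-definite box with rational ratios satisfies
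$$2^{D/L^{C}}\ \leqslant\ \operatorname{sxc}(\operatorname{conv}X)\ \leqslant\ \operatorname{xc}(\operatorname{conv}X)\ \leqslant\ 2n(nL+1)^D+2n+2|\mathcal J|+3, \tag{1}$$
where $C$ is an absolute constant. Theorem 4.2 gives the lower bound $2^{\Omega(n)}$ for random real boxes and extends it to $\varepsilon$-relaxations.

The upper bound in (1) is elementary. The contribution is the lower bound, which needs no structure in the box beyond its rank.

## 2 Disjunctive formulation $\mathfrak F^{net}$

We first construct $\mathfrak F^{net}$, which merges corners that have equal partial products. It combines the disjunction of [1] with the standard flow formulation of a dynamic program [15].

Let the box be sign-definite. A variable with a zero bound can be scaled to $[0,1]$, and declaring it binary does not change the hull [3]. Hence we may assume $\mathcal I=\mathcal I^+=[n]$.

Define layers of nodes by $\mathcal N_0=\{1\}$ and $\mathcal N_i=\ell_i\mathcal N_{i-1}\cup u_i\mathcal N_{i-1}$. For $v\in\mathcal N_{i-1}$ and $\xi\in\{\ell_i,u_i\}$, an arc with flow $f_{i,v,\xi}$ joins $v$ to $v\xi\in\mathcal N_i$. The flow through $v\in\mathcal N_i$ is $g_{i,v}$. The formulation is
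$$\mathfrak F^{net}=\left\{\begin{gathered}
0\leqslant\widehat z\leqslant1,\quad \widehat z\cdot\boldsymbol 1\leqslant\boldsymbol z\leqslant\boldsymbol 1,\quad \widehat z\geqslant\boldsymbol 1^T\boldsymbol z-|\mathcal J|+1,\quad \boldsymbol f\geqslant\boldsymbol 0,\\
g_{0,1}=\widehat z,\quad g_{i-1,v}=\sum_\xi f_{i,v,\xi},\quad g_{i,v'}=\sum_{v\xi=v'}f_{i,v,\xi},\quad \widehat\varphi=\sum_{v\in\mathcal N_n}v\,g_{n,v},\\
\ell_i(1-\widehat z)\leqslant x_i-\sum_{v,\xi}\xi f_{i,v,\xi}\leqslant u_i(1-\widehat z)
\end{gathered}\right\}.$$
Let $\widehat X$ be its projection onto $(\boldsymbol x,\boldsymbol z,\widehat\varphi)$.

**Theorem 2.1.** *$\widehat X=\operatorname{conv}(X)$. If the ratios are rational, then $\mathfrak F^{net}$ has at most $2n(nL+1)^D+2n+2|\mathcal J|+3$ inequalities.*

*Proof.* We prove two inclusions and then count.

$\boxed{\operatorname{conv}(X)\subseteq\widehat X}$ Take a point of $X$ at which $\boldsymbol x$ is a corner. If $\boldsymbol z=\boldsymbol 1$, set $\widehat z=1$ and send one unit along the path of that corner. Otherwise set $\widehat z=0$ and use the zero flow.

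$\boxed{\widehat X\subseteq\operatorname{conv}(X)}$ Decompose the flow into paths. This gives weights $\lambda_{\boldsymbol\xi}\geqslant0$ on the corners $\boldsymbol\xi$, with sum $\widehat z$, such that
$$(\boldsymbol x,\boldsymbol z,\widehat\varphi)=\sum_{\boldsymbol\xi}\lambda_{\boldsymbol\xi}\Big(\boldsymbol\xi,\boldsymbol 1,\prod_i\xi_i\Big)+(1-\widehat z)(\boldsymbol x^0,\boldsymbol z^0,0).$$
The last term is absent if $\widehat z=1$. Otherwise, as in [1],
$$\boldsymbol x^0=\frac{\boldsymbol x-\sum_{\boldsymbol\xi}\lambda_{\boldsymbol\xi}\boldsymbol\xi}{1-\widehat z}\in[\boldsymbol\ell,\boldsymbol u],\qquad \boldsymbol z^0=\frac{\boldsymbol z-\widehat z\cdot\boldsymbol 1}{1-\widehat z}\in\{\boldsymbol z\in[0,1]^{\mathcal J}:\boldsymbol 1^T\boldsymbol z\leqslant|\mathcal J|-1\}.$$
The vertices of the last polytope are the binary vectors other than $\boldsymbol 1$. Hence $(\boldsymbol x^0,\boldsymbol z^0,0)\in\operatorname{conv}(X)$.

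$\boxed{\text{Size}}$ The number $|\mathcal N_i|$ equals the number of distinct subset products of $\rho_1,\dots,\rho_i$. The exponent vectors span a space of dimension $D$, so there are $D$ primes whose exponents determine such a product. Each of these exponents ranges over an integer interval of length at most $nL$. Therefore $|\mathcal N_i|\leqslant(nL+1)^D$. ∎

The same two inclusions apply to $\mathfrak F^\lambda$ on any box. They confirm the conjecture in [1] that $\mathfrak F^\lambda$ projects onto $\operatorname{conv}(X)$.

## 3 Lower bound for semidefinite formulations

The proof has three parts. We first show that a small PSD factorization forces a positivity property on any large family of sets with small pairwise intersections. We then find such a family among corners whose products are nearly equal. Finally, we exhibit valid inequalities whose slacks violate the positivity property.

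Affine sections and affine images do not increase $\operatorname{sxc}$. We also use the following standard consequence of semidefinite duality; see [7] and [11, Theorem 2.4].

**Factorization theorem.** *Let $\operatorname{sxc}(R)\leqslant r$. Take finitely many points $\boldsymbol p_j\in R$ and finitely many affine functions $g_i$ that are nonnegative on $R$. Then there are $G_i,F_j\in\mathbb S^{r+1}_+$ with $g_i(\boldsymbol p_j)=\operatorname{tr}(G_iF_j)$ for all $i,j$.*

### 3.1 Families with small intersections

Let $\Omega$ be a finite set and let $\boldsymbol w$ be uniform on $\{\pm1\}^\Omega$. The Fourier coefficients of a scalar- or matrix-valued function $G$ are $\widehat G(V)=\mathbb E\,[G(\boldsymbol w)\prod_{i\in V}w_i]$ for $V\subseteq\Omega$.

The first lemma is a variant of the matrix square-root arguments behind [9, 10, 11]. The idea of testing each column of a slack matrix at its own point through a low-degree truncation appears in [11]. There the columns must have bounded independence. Here we need only small intersections.

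**Lemma 3.1.** *For every $G:\{\pm1\}^\Omega\to\mathbb S^r_+$ there is a PSD block matrix $Q=(Q_{U,U'})_{U,U'\subseteq\Omega}$, with blocks of order $r$, such that*
$$\widehat G(V)=\sum_{U\cup U'=V}Q_{U,U'}\quad\text{for all }V\subseteq\Omega,\qquad \sum_{U,U'}3^{-|U|-|U'|}\|Q_{U,U'}\|^2\leqslant\mathbb E\|G\|^2. \tag{2}$$

*Proof.* We use induction on $|\Omega|$, for all $r$ simultaneously. If $\Omega=\emptyset$, take $Q=G$. Otherwise fix $i\in\Omega$ and write $G=G_0+w_iG_1$, where $G_0$ and $G_1$ depend only on the other coordinates. Both $G_0$ and $G_0+G_1$ are PSD. Define, pointwise,
$$S=G_0^{1/2},\quad T=(G_0+G_1)^{1/2},\quad Z=T-S,\quad G'=\begin{pmatrix}S^2&SZ/\sqrt3\\ ZS/\sqrt3&Z^2/3\end{pmatrix}.$$
The matrix $G'$ is a Gram matrix, so it lies in $\mathbb S^{2r}_+$.

Since $G_1=T^2-S^2=SZ+ZT$ and $\operatorname{tr}(ZSZT)\geqslant0$, we have $\|SZ\|^2+\|TZ\|^2\leqslant\|G_1\|^2$. Since $Z^2=TZ-SZ$, it follows that $\|Z^2\|^2\leqslant2\|G_1\|^2$. Therefore
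$$\mathbb E\|G'\|^2\leqslant\mathbb E\Big[\|G_0\|^2+\big(\tfrac23+\tfrac29\big)\|G_1\|^2\Big]\leqslant\mathbb E\|G\|^2 .$$

Apply the induction hypothesis to $G'$ to obtain $Q'$. Split each block $Q'_{U,U'}$ into four blocks $(Q'_{U,U'})_{\sigma\sigma'}$ of order $r$, with $\sigma,\sigma'\in\{0,1\}$. Writing $U^0=U$ and $U^1=U\cup\{i\}$, put
$$Q_{U^\sigma,\,U'^{\sigma'}}=3^{(\sigma+\sigma')/2}\,(Q'_{U,U'})_{\sigma\sigma'} .$$
This matrix is congruent to $Q'$, hence PSD. Its weighted sum in (2) equals that of $Q'$, which proves the inequality.

Now let $V\subseteq\Omega\setminus\{i\}$. The blocks of $Q$ whose indices have union $V$ sum to the Fourier coefficient of $S^2=G_0$ at $V$. Those with union $V\cup\{i\}$ sum to the coefficient of $SZ+ZS+Z^2=G_1$ at $V$. These coefficients are $\widehat G(V)$ and $\widehat G(V\cup\{i\})$, respectively. ∎

**Lemma 3.2.** *Let $\mathcal A$ be a nonempty family of subsets of $\Omega$, each of size at most $b$, any two of which share at most $k$ elements. Put $\Gamma=\sum_{j\leqslant k}\binom bj$. Suppose that $M(\boldsymbol w,A)=\operatorname{tr}(G(\boldsymbol w)F(A))\leqslant\Delta$ on $\{\pm1\}^\Omega\times\mathcal A$, with $G(\boldsymbol w),F(A)\in\mathbb S^r_+$. Then some $A\in\mathcal A$ satisfies*
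$$\sum_{V\subseteq A,\ |V|\leqslant k}\widehat M(V,A)\ \geqslant\ -\frac{6\,r\,\Delta\,3^k\,\Gamma}{\sqrt{|\mathcal A|}}, \tag{3}$$
*where Fourier coefficients are taken in $\boldsymbol w$.*

*Proof.* Let $\bar F$ be the average of the matrices $F(A)$. If $\bar F=0$, the claim is trivial. Otherwise compress all matrices to the range of $\bar F$, which contains the range of every $F(A)$. Replace $F$ by $\bar F^{-1/2}F\bar F^{-1/2}$ and $G$ by $\bar F^{1/2}G\bar F^{1/2}$.

This preserves $M$ and makes $\bar F$ the identity. Consequently the average of $\operatorname{tr}F(A)$ is at most $r$, and $\|G(\boldsymbol w)\|\leqslant\operatorname{tr}(G(\boldsymbol w)\bar F)\leqslant\Delta$.

Take $Q$ from Lemma 3.1. For $A\in\mathcal A$, the matrix
$$P_A=\sum_{\substack{U,U'\subseteq A\\ |U|,|U'|\leqslant k}}Q_{U,U'}=\sum_{V\subseteq A,\ |V|\leqslant k}\widehat G(V)+E_A$$
is PSD. Here $E_A$ collects the terms with $|U\cup U'|>k$, of which there are at most $\Gamma^2$.

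A set with more than $k$ elements lies in at most one member of $\mathcal A$. Hence no block occurs in two of the sums $E_A$. The Cauchy–Schwarz inequality and (2) give
$$\sum_{A\in\mathcal A}\|E_A\|^2\leqslant\Gamma^2\sum_{|U|,|U'|\leqslant k}\|Q_{U,U'}\|^2\leqslant\Gamma^2\,9^k\Delta^2 .$$
By Markov's inequality, some $A$ has both $\operatorname{tr}F(A)\leqslant3r$ and $\|E_A\|^2\leqslant3\Gamma^29^k\Delta^2/|\mathcal A|$. For this $A$, the left side of (3) equals
$$\operatorname{tr}(P_AF(A))-\operatorname{tr}(E_AF(A))\geqslant-\|E_A\|\operatorname{tr}F(A),$$
and (3) follows. ∎

### 3.2 Corners with nearly equal products

Fix the constants $\eta=10^{-4}$, $K=1+3/\eta$ and $C_0=4K+9$. Let $2\leqslant\Lambda\leqslant d$ be integers and let $m=\Lambda^{C_0}d$. We call $\boldsymbol\alpha\in[1,2]^m$ *$(\Lambda,d)$-separated* if
$$|\alpha(A)-\alpha(B)|\geqslant e^{-\Lambda d}\qquad\text{for all distinct }A,B\subseteq[m]\text{ with }|A|,|B|\leqslant d. \tag{4}$$
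In the application, the $\alpha_i$ are scaled logarithms of the ratios.

For the rest of Section 3, we put $\delta=e^{-\Lambda d}/4$ and assume $d\geqslant d_0$, where $d_0$ is a sufficiently large absolute constant. For an integer $b\geqslant d$, put $k=\lceil\eta b\rceil$ and $\Gamma=\sum_{j\leqslant k}\binom bj$. Since $\log(3e/\eta)<12$,
$$3^k\Gamma\leqslant(3eb/k)^k\leqslant(3e/\eta)^{\eta b+1}\leqslant e^{0.002b}. \tag{5}$$

The next proof selects a scale by an extremal choice and then passes to a random subset of the variables. This follows the pattern of the spreadness arguments in [16, 17].

**Lemma 3.3.** *Let $\boldsymbol\alpha$ be $(\Lambda,d)$-separated. There are an integer $b\geqslant d$, a real $\beta\in(b-1,b]$, a set $\Omega\subseteq[m]$ and a subfamily $\mathcal A$ of*
$$\mathcal B=\{B\subseteq\Omega:\ |\alpha(B)-\beta|\leqslant\delta\}$$
*with the following properties.*

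*(a) $|\mathcal A|\geqslant e^{0.019b}$ and $|\mathcal B|\leqslant e^{0.025b}$.*

*(b) Every $B\in\mathcal B$ has $|B|\leqslant b$. Every $A\in\mathcal A$ has $|A|\geqslant(b-1)/2$ and $|\alpha(A)-\beta|\leqslant\delta/b$.*

*(c) Any two members of $\mathcal A$ share at most $k$ elements.*

*Proof.* For an integer $j\geqslant1$, define
$$N(j)=\max_I\ \big|\{B\subseteq[m]:\alpha(B)\in I\cap(j-1,j]\}\big|,$$
where $I$ ranges over closed intervals of length $\delta$.

$\boxed{\text{Choice of scale}}$ Put $s=\Lambda d$. There are at least $(m/s)^s$ sets of size $s$, and their sums lie in $[s,2s]$. Each interval $(j-1,j]$ is covered by at most $8e^s$ intervals of length $\delta$. Also, $m/s=\Lambda^{4K+8}\geqslant e^5(2\Lambda)^{2K}$. Hence some integer $j_0\in[s,2s]$ has
$$N(j_0)\geqslant\frac{(m/s)^s}{8(s+1)e^s}\geqslant\Big(\frac{m}{e^3s}\Big)^s\geqslant\big(e(2\Lambda)^K\big)^{2s}.$$
In particular, $N(j_0)^{1/j_0}\geqslant e(j_0/d)^K$.

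Let $b$ maximize $N(j)^{1/j}j^{-K}$ over the integers $j\geqslant d$, and put $\kappa=N(b)^{1/b}$. Comparison with $j_0$ gives $\kappa\geqslant e$. A set counted by $N(b)$ has at most $b$ elements, so $\kappa\leqslant m+1\leqslant d^{C_0+1}+1$. By maximality,
$$N(j)\leqslant\kappa^j(j/b)^{Kj}\qquad\text{for all }j\geqslant d. \tag{6}$$

Split an interval attaining $N(b)$ into $b$ equal parts. This yields a family $\mathcal F$ of at least $\kappa^b/b$ sets whose sums lie in $(b-1,b]$ and differ by at most $\delta/b$. Let $\beta$ be one of these sums. Since $1\leqslant\alpha_i\leqslant2$, property (b) holds for any $\Omega$ and any $\mathcal A\subseteq\mathcal F$.

$\boxed{\text{Random restriction}}$ Put $p=e^{0.02}/\kappa<1$. Include each $i\in[m]$ in $\Omega$ independently with probability $p^{\alpha_i}$. Fix $A\in\mathcal F$ and condition on the event $A\subseteq\Omega$, which has probability at least $p^b$.

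Consider a set $B\subseteq[m]$ with $B\ne A$ and $|\alpha(B)-\beta|\leqslant\delta$. Write $U=A\setminus B$ and $W=B\setminus A$, and call $j=\lceil\alpha(W)\rceil$ the *type* of $B$.

We have $|\alpha(U)-\alpha(W)|\leqslant2\delta<e^{-\Lambda d}$, so $|U|,|W|\leqslant j$. As $U\neq W$, condition (4) forces $j>d$. Moreover, $|A\cap B|\leqslant\alpha(B)-\alpha(W)<b+\delta-(j-1)$. Thus
$$d<j\leqslant b+1,\qquad |U|\leqslant j,\qquad |A\cap B|\leqslant b+1-j. \tag{7}$$

Once $U$ is given, $\alpha(W)$ is confined to an interval of length $2\delta$. There are therefore at most $2N(j)$ choices of $W$ of type $j$. Each lies in $\Omega$ with probability at most $p^{j-1}\leqslant\kappa p^j$. By (6), the expected number of members of $\mathcal B$ with a given type $j$ and a given $U$ is at most
$$2\kappa\big(e^{0.02}(j/b)^K\big)^j. \tag{8}$$

$\boxed{j\leqslant(1-\eta)b}$ There are at most $(eb/j)^j$ choices of $U$, and $(j/b)^{K-1}\leqslant(1-\eta)^{3/\eta}\leqslant e^{-3}$. By (8), the expected number of members of $\mathcal B$ of all these types together is at most
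$$\sum_{j>d}2\kappa\,(e^{1.02}e^{-3})^j\leqslant2\kappa e^{-d}\leqslant\tfrac14 .$$

$\boxed{j>(1-\eta)b}$ Here (7) gives $|A\cap B|\leqslant k$, so there are at most $\Gamma$ choices of $U$. Also $(j/b)^{Kj}\leqslant e^{2K}$. The expected number of members of all these types together is at most $2\kappa(b+1)\,\Gamma\,e^{2K}e^{0.02(b+1)}$.

$\boxed{\text{Choice of }\Omega}$ Add the two estimates and count $A$ itself. By (5) and the polynomial bound on $\kappa$, the conditional expectation of $|\mathcal B|$ is at most $e^{0.023b}\leqslant\frac14e^{0.025b}$.

Call $A\in\mathcal F$ *good* if $A\subseteq\Omega$, $|\mathcal B|\leqslant e^{0.025b}$, and every other member of $\mathcal B$ meets $A$ in at most $k$ elements. Markov's inequality, applied twice, shows that $A$ is good with conditional probability at least $1/2$. The expected number of good sets is therefore at least
$$\frac12\cdot\frac{\kappa^b}{b}\cdot p^b=\frac{e^{0.02b}}{2b}\geqslant e^{0.019b}.$$
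Fix an $\Omega$ with at least this many good sets, and let $\mathcal A$ consist of them. Properties (a) and (c) follow. ∎

### 3.3 Boxes with separated ratios

We now turn Lemma 3.3 into valid inequalities. A steep multiple of a tangent to the exponential function makes all corners outside $\mathcal B$ irrelevant.

**Theorem 3.4.** *Let $d\geqslant d_0$, $2\leqslant\Lambda\leqslant d$ and $0<t\leqslant\Lambda$. Suppose that the numbers $\alpha_i=t^{-1}\log\rho_i$, for some $m=\Lambda^{C_0}d$ indices in $\mathcal I^+$, form a $(\Lambda,d)$-separated vector. Then every $\varepsilon$-relaxation $R$ with $0\leqslant\varepsilon\leqslant t^2e^{-3\Lambda d}$ satisfies $\operatorname{sxc}(R)\geqslant e^{d/200}$.*

*Proof.* Take $b,\beta,\Omega,\mathcal A,\mathcal B$ from Lemma 3.3. We may assume that $r=\operatorname{sxc}(R)$ is finite. Note that $t\delta\leqslant1$ and $\varepsilon\leqslant1/2$.

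$\boxed{\text{Passing to a face}}$ Fix $\boldsymbol z=\boldsymbol 1$, and fix each $x_i$ with $i\notin\Omega$ at a nonzero bound. For $i\in\Omega$, use the affine coordinate $y_i$ that equals $0$ at the bound of smaller absolute value and $1$ at the other bound. Let $v$ be $\widehat\varphi$ divided by the value of $\varphi$ at $\boldsymbol y=\boldsymbol 0$. The resulting face of $\operatorname{conv}(X)$ is
$$H=\operatorname{conv}\{(\boldsymbol 1_B,\ e^{t\alpha(B)}):B\subseteq\Omega\},$$
where $\boldsymbol 1_B$ is the indicator vector of $B$.

The corresponding section $R'$ of $R$ contains $H$ and has $\operatorname{sxc}(R')\leqslant r$. For each $(\boldsymbol y,v)\in R'$ there is $(\boldsymbol y,v')\in H$ with $v\geqslant(1-\varepsilon)v'$.

$\boxed{\text{Valid inequalities}}$ Put $\mu=6b/(t\delta)^2$. For $\boldsymbol w\in\{\pm1\}^\Omega$, define
$$h(\boldsymbol w)=\max\Big\{\frac b4,\ \max_{B\in\mathcal B}w(B)\Big\},$$
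$$g_{\boldsymbol w}(\boldsymbol y,v)=h(\boldsymbol w)-\boldsymbol w^T\boldsymbol y+\mu\Big(e^{-t\beta}v-1-t\Big(\sum_{i\in\Omega}\alpha_iy_i-\beta\Big)\Big).$$
The function $\psi(s)=e^s-1-s$ is convex and nonnegative, and $s^2/3\leqslant\psi(s)\leqslant s^2$ for $|s|\leqslant1$. At the vertex of $H$ indexed by $B$, the value of $g_{\boldsymbol w}$ is
$$h(\boldsymbol w)-w(B)+\mu\psi(t\tau_B),\qquad\text{where }\tau_B=\alpha(B)-\beta .$$
For $B\in\mathcal B$ this is nonnegative by the definition of $h$. For $B\notin\mathcal B$ we have $|\tau_B|>\delta$, and convexity together with $\psi(0)=0$ gives
$$\mu\psi(t\tau_B)\geqslant\mu\,\frac{|\tau_B|}{\delta}\,\frac{(t\delta)^2}{3}=\frac{2b|\tau_B|}{\delta}\geqslant b+|\tau_B|\geqslant\alpha(B)\geqslant w(B).$$
Thus $g_{\boldsymbol w}\geqslant0$ on $H$. Since $g_{\boldsymbol w}$ increases with $v$, the affine function $g_{\boldsymbol w}(\boldsymbol y,v/(1-\varepsilon))$ is nonnegative on $R'$.

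Its value at the vertex indexed by $A\in\mathcal A$ is
$$M(\boldsymbol w,A)=h(\boldsymbol w)-w(A)+c_A,\qquad c_A=\mu\Big(\psi(t\tau_A)+\frac{\varepsilon\,e^{t\tau_A}}{1-\varepsilon}\Big).$$
As $|\tau_A|\leqslant\delta/b$, we have
$$c_A\leqslant 6/b+6\mu\varepsilon\leqslant6/b+576\,b\,e^{-\Lambda d}\leqslant b/16.$$
Hence $0\leqslant M\leqslant3b$. By the factorization theorem, $M$ has a PSD factorization of order $r+1$.

$\boxed{\text{The low-degree part is negative}}$ For $B\in\mathcal B$, Hoeffding's inequality gives $\Pr[w(B)>b/4]\leqslant e^{-b/32}$. The function $h-b/4$ therefore takes values in $[0,b]$ and is nonzero with probability at most $|\mathcal B|e^{-b/32}\leqslant e^{-0.006b}$. Each of its Fourier coefficients has absolute value at most $be^{-0.006b}$.

The function $-w(A)$ has coefficient $-1$ at each singleton of $A$, and $k\geqslant1$. Using (5) and $|A|\geqslant(b-1)/2$, we obtain for every $A\in\mathcal A$
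$$\sum_{V\subseteq A,\ |V|\leqslant k}\widehat M(V,A)\leqslant\frac b4+\Gamma be^{-0.006b}-|A|+\frac b{16}\leqslant-\frac b8 .$$
Lemma 3.2, with $\Delta=3b$, now yields
$$r+1\geqslant\frac{\sqrt{|\mathcal A|}}{144\cdot3^k\Gamma}\geqslant\frac{e^{0.0075b}}{144}.$$
Since $b\geqslant d\geqslant d_0$, it follows that $r\geqslant e^{d/200}$. ∎

## 4 Results and Conclusions

Multiplicatively independent rationals are separated because distinct integers differ by at least one. This gives the main result.

**Theorem 4.1.** *There is an absolute constant $C$ such that every box with rational ratios satisfies*
$$\operatorname{sxc}(\operatorname{conv}X)\geqslant2^{D/L^C}.$$
*If the box is also sign-definite, then all the inequalities in (1) hold.*

*Proof.* The upper bound is Theorem 2.1. For the lower bound, put $\Lambda=2L$ and $d=\lfloor D/\Lambda^{C_0+1}\rfloor$.

Suppose first that $d<\max\{d_0,\Lambda\}$. Since $L\geqslant2$, we then have $D\leqslant L^C$ for a suitable absolute constant $C$. The claim follows because a polytope of positive dimension has $\operatorname{sxc}\geqslant2$.

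Otherwise take $D$ multiplicatively independent ratios. Distinct positive integers $P$ and $P'$ satisfy
$$|\log(P/P')|\geqslant1/\max\{P,P'\}. \tag{9}$$
Hence the logarithms of the ratios lie in $[2^{-L},L]$. This range is covered by the $2L$ intervals $[2^j,2^{j+1}]$ with $-L\leqslant j<L$. One of them, say $[t,2t]$, contains at least $D/\Lambda\geqslant\Lambda^{C_0}d=m$ of the logarithms, and necessarily $t\leqslant L$. Keep $m$ of them and put $\alpha_i=t^{-1}\log\rho_i$.

Let $A\ne B$ be sets of at most $d$ of these indices. By independence, $\prod_{i\in A}\rho_i/\prod_{i\in B}\rho_i\neq1$. This number is a quotient of positive integers that are at most $2^{2dL}$. By (9) and the inequality $L\leqslant(e/2)^{2L}$,
$$|\alpha(A)-\alpha(B)|\geqslant2^{-\Lambda d}/L\geqslant e^{-\Lambda d}.$$
So $\boldsymbol\alpha$ is $(\Lambda,d)$-separated. Theorem 3.4 with $\varepsilon=0$ gives
$$\log\operatorname{sxc}(\operatorname{conv}X)\geqslant\frac d{200}\geqslant\frac{D}{400(2L)^{C_0+1}}\geqslant\frac{D}{L^C}$$
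for a large enough absolute constant $C$. ∎

Call a size *quasi-polynomial* if it is at most $2^{(\log n)^{O(1)}}$. The next statement is immediate from (1).

**Corollary.** *Consider any family of MIMFs on sign-definite boxes with rational ratios, where $L\leqslant(\log n)^{O(1)}$ and $|\mathcal J|\leqslant n^{O(1)}$. The following are equivalent.*

1. *The hulls have linear formulations of quasi-polynomial size.*
2. *The hulls have semidefinite formulations of quasi-polynomial size.*
3. *The ranks satisfy $D\leqslant(\log n)^{O(1)}$.*

For random real bounds, $\Lambda$ can be taken to be a constant, and the exponent becomes linear in $n$.

**Theorem 4.2.** *Draw the pairs $(\ell_i,u_i)$ independently from a fixed probability density on $\{\ell<u\}$ that gives positive probability to $\ell u>0$. There are $c,\varepsilon_0>0$, depending only on the density, with the following property. For all large $n$, with probability at least $1-e^{-cn}$, every $\varepsilon$-relaxation $R$ with $0\leqslant\varepsilon\leqslant\varepsilon_0$ satisfies*
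$$\operatorname{sxc}(R)\geqslant\min\{e^{n},\,1/\varepsilon\}^{c},$$
*where $1/0=\infty$. In particular, $\operatorname{sxc}(\operatorname{conv}X)\geqslant e^{cn}$.*

*Proof.* Conditional on $i\in\mathcal I^+$, the variable $\log\rho_i$ has a density. We can therefore choose $t,q,\sigma>0$ and a measurable set $\mathcal E\subseteq[1,2]$ with two properties. The event that $i\in\mathcal I^+$ and $\alpha_i=t^{-1}\log\rho_i\in\mathcal E$ has probability $q$. Conditional on this event, $\alpha_i$ has density at most $\sigma$.

With probability $1-e^{-\Omega(n)}$, the event occurs for at least $qn/2$ indices. Condition on the set of these indices. Fix an integer $\Lambda\geqslant\max\{2,t\}$ with $(e\Lambda^{C_0})^2\leqslant e^{\Lambda-2}$, and put
$$d_1=\max\{d_0,\ \Lambda,\ \lceil\log2\sigma\rceil\},\qquad d_2=\lfloor qn/(2\Lambda^{C_0})\rfloor .$$

Let $d_1\leqslant d\leqslant d_2$, and consider a group of $m=\Lambda^{C_0}d$ of the indices. Condition (4) involves at most $(em/d)^{2d}$ pairs of sets. Each pair violates it with probability at most $2\sigma e^{-\Lambda d}$. The group therefore fails to be $(\Lambda,d)$-separated with probability at most $2\sigma e^{-2d}\leqslant e^{-d}$.

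There are at least $\lfloor d_2/d\rfloor\geqslant d_2/(2d)$ disjoint groups, and they are independent. All of them fail with probability at most $e^{-d_2/2}$. By a union bound, with probability $1-e^{-\Omega(n)}$ there is a separated group for every integer $d\in[d_1,d_2]$.

Given $\varepsilon$, take
$$d=\min\Big\{d_2,\ \Big\lfloor\frac{\log(t^2/\varepsilon)}{3\Lambda}\Big\rfloor\Big\}.$$
For small $\varepsilon_0$ and large $n$, this is at least $d_1$ and at least a positive constant times $\min\{n,\log(1/\varepsilon)\}$. Theorem 3.4 completes the proof. ∎

Thus, on typical boxes, no family of $\varepsilon$-relaxations has size polynomial in $n$ and $\log(1/\varepsilon)$.

Table 1 illustrates the results. Its first row is the type of box used in the experiments of [1], which lies at the easy end of the classification. In the third row, the ratios $(i+1)/i$ generate the same group as the primes up to $n+1$. Small integer bounds and intervals of unit length are therefore enough to rule out every compact formulation.

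**Table 1.** Size of exact formulations for $\mathcal J=\emptyset$. Upper bounds are linear formulations, and lower bounds hold for all semidefinite formulations.

| Range of $x_i$ | Rank $D$ | Size |
|---|---|---|
| $[\ell_i,10\ell_i]$ with $\ell_i>0$ | $1$ | $O(n^2)$ |
| $[1,2^i]$ | $1$ | $O(n^3)$ |
| $[i,i+1]$ | $\sim n/\log n$ | at least $2^{n/(\log n)^{O(1)}}$ |
| random, as in Theorem 4.2 | (real ratios) | $2^{\Theta(n)}$ with high probability |

**Summary** On sign-definite boxes with rational ratios, the rank determines the logarithm of the smallest formulation size up to a factor polynomial in $L$ and $\log n$, apart from the linear cost of the binary factors. To this accuracy, merging equal partial products is the best possible compression of $\mathfrak F^\lambda$, even among semidefinite formulations. On random boxes, no subexponential compression exists.

The lower bounds are asymptotic. The constant $C$ from our proof is of order $10^5$, and Theorem 4.1 is informative only when $D$ exceeds $L^C$. We do not determine the best dependence on $L$. For boxes in which some interval has zero in its interior, we prove only the lower bound in (1).
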